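# Hoffman's Lemma and Discrete Approximation for Multistage Moment Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pichler and Xu bounded the error of discretizing a one-stage moment ambiguity set by a multiple of the mesh size, and left the multistage case open. We consider conic conditional moment constraints on a compact product space, under a conditional Slater type condition. The moment maps may depend on the entire path. We prove a Hoffman lemma whose constants are optimal in total variation. For Lipschitz moment maps and meshes below an explicit threshold, we deduce a linear error bound in the Kantorovich metric for any number $T$ of stages.

We then study the nested distance for $T\ge2$, on cubes with nearly uniform grids of $N$ points per stage. Here the error decays like a power of the $(T-1)$-fold iterated logarithm of $N$. A variational formula gives its leading constant within a factor of two. The formula is exact for the nested distance of order two when the moment maps are cone-concave in the last variable.

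**Keywords:** Hoffman's lemma, conditional moments, ambiguity set, Kantorovich metric, nested distance

**Classification:** 90C15, 90C31

## 1 Introduction

A distributionally robust problem is often solved by restricting its ambiguity set to finitely many scenarios. To choose the scenarios, one needs to know how much of the ambiguity set is lost. With several stages, merging scenarios also merges information, and so changes the conditional expectations that define the set.

Let $\Xi=\Xi_1\times\dots\times\Xi_T$, with $\Xi_t\subset\mathbb R^{d_t}$ compact, and write $\xi^t=(\xi_1,\dots,\xi_t)$ for the history. We consider

$$\mathcal C:=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\Psi_t(\xi)\mid\xi^t]\in\mathcal K_t\ \ P\text{-a.s.},\ t=0,\dots,T-1\}.\tag{1}$$

Each $\Psi_t$ is a continuous map into a Euclidean space, and $\mathcal K_t$ is a closed convex cone. Since $\Psi_t$ may depend on the whole path, the constraints need not decompose into conditions on single transitions. For a grid $S=S_1\times\dots\times S_T$ at Hausdorff distance $\beta$ from $\Xi$, the discretized set is $\mathcal C_S:=\mathcal C\cap\mathscr P(S)$.

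For $T=1$, Liu, Pichler and Xu [9, Theorem 12] proved under the Slater condition that $\mathcal C_S$ is within $O(\beta)$ of $\mathcal C$ in the Kantorovich metric. Liu, Yuan and Zhang [10] treated equality constraints, and Chen, Sun and Xu [5] studied discretization of two-stage models. Zhang, Xu and Zhang [15] had earlier obtained a one-stage Hoffman lemma in total variation. These results concern unconditional moments.

For conditional moments, [9, Theorem 19] bounds the error in the optimal value by a nested distance between ambiguity sets. That distance is not estimated there, and the authors point out that a Hoffman-type bound is missing. Polynomial rates are known for approximating a single process with Lipschitz kernels (Pflug and Pichler [12]), but the members of (1) need not have such kernels.

Under a conditional Slater type condition (Assumption 2), this paper makes the following contributions.

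- We prove a Hoffman lemma for (1), with constants that cannot be reduced in total variation (Theorem 3 and Example 7).

- For Lipschitz $\Psi_t$ we show that
$$\mathbb H(\mathcal C_S,\mathcal C;\mathsf{dl}_K)\le(1+HD)\beta\qquad\text{whenever }H\beta<1,$$
where $D$ is the diameter of $\Xi$ and $H$ is explicit (Theorem 6). The case $T=1$ contains [9, Theorem 12]. For Lipschitz costs of bounded oscillation and policy classes closed under rounding, optimal values converge at the same rate without convexity (Theorem 14).

- For $T\ge2$, Lipschitz $\Psi_t$ and nearly uniform grids with $N$ points per stage in unit cubes, the error in the nested distance of order $r$ lies asymptotically between one and two times
$$(c\,\Theta)^{1/r}\,(\log^{(T-1)}N)^{-1/d_T}.$$
Here $c$ depends only on $(d_T,r)$, and $\Theta$ is the supremum over $\mathcal C$ of a Zador functional. The lower value is exact if the approximating laws need not satisfy the constraints. It is also exact for $\mathcal C_S$ if $r=2$ and the $\Psi_t$ are cone-concave in $\xi_T$ (Theorem 13).

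An iterated logarithm is to be expected, because covering numbers grow exponentially on passing from a space to its probability measures; see Berger and Bochi [3] and the references there. The work in Theorem 13 lies in finding the leading constant and in respecting the moment constraints.

Compactness is assumed throughout. Almost sure constraints, which would correspond to $t=T$ in (1), are not treated.

**Notation.** $\mathcal B$ is the closed unit ball and $\mathcal K^\circ$ is the polar cone. We write $\|\mu\|$ for the total variation norm and $q_\#\mu$ for an image measure. The $k$-fold iterates of $\log$ and $\exp$ are $\log^{(k)}$ and $\exp^{(k)}$.

## 2 Metrics of probability measures

We equip $\Xi$ with the metric $\mathsf d(\xi,\tilde\xi)=\sum_t\|\xi_t-\tilde\xi_t\|$. Let $D$ be its diameter and $\mathsf{dl}_K$ the associated Kantorovich metric.

A coupling of $P$ and $Q$ is *bicausal* if, given $(\xi^t,\tilde\xi^t)$, its marginals are $P(\cdot\mid\xi^t)$ and $Q(\cdot\mid\tilde\xi^t)$ for every $t$. The nested distance of order $r\in[1,\infty)$ is defined by

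$$\mathsf{dl}_r(P,Q)^r:=\inf_{\pi\text{ bicausal}}\mathbb E_\pi\sum_t\|\xi_t-\tilde\xi_t\|^r.$$

We use two standard facts [2, 11]. Bicausal couplings are exactly those obtained by coupling the transition kernels stage by stage, so minimal costs obey a backward recursion. Also, gluing two bicausal couplings along a common marginal gives a bicausal coupling.

For sets of measures, $\mathbb D(\mathcal A,\mathcal A';\mathsf{dl}):=\sup_{P\in\mathcal A}\inf_{Q\in\mathcal A'}\mathsf{dl}(P,Q)$. The Hausdorff distance $\mathbb H$ is the larger of the two deviations.

The next lemma is a one-sided version of the comparisons of adapted and ordinary total variation in [1, 6].

**Lemma 1.** *Let $P,Q\in\mathscr P(\Xi)$ and $P\ge(1-\lambda)Q$ with $\lambda\in[0,1]$. Then $\mathsf{dl}_K(P,Q)\le\lambda D$, and some bicausal coupling satisfies $\pi(\xi\ne\tilde\xi)\le T\lambda$. In particular, $\mathsf{dl}_r(P,Q)^r\le T\lambda D^r$.*

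*Proof.* Write $P=(1-\lambda)Q+\lambda R$, which gives the first claim. Let $P^t,R^t$ be the laws of $\xi^t$, and set $w_t=\lambda\,dR^t/dP^t$. At a common history $h$, the kernel of $P$ dominates $1-w_t(h)$ times the kernel of $Q$. Couple the kernels maximally while the histories agree. The first disagreement occurs at stage $t+1$ with probability at most $\int w_t\,dP^t=\lambda$. □

## 3 Discrete approximation of the ambiguity set

### 3.1 Hoffman's lemma

The constraints are homogeneous, so we work with finite nonnegative measures $\mu$ on $\Xi$. Define the residuals

$$\rho_t(\mu):=\int\operatorname{dist}\big(\mathbb E_\mu[\Psi_t\mid\xi^t],\mathcal K_t\big)\,d\mu=\sup_y\int\langle y(\xi^t),\Psi_t(\xi)\rangle\,d\mu.\tag{2}$$

The supremum is over Borel maps $y$ into $\mathcal K_t^\circ\cap\mathcal B$. By approximation in $L^1$, continuous maps suffice. Call $\mu$ *feasible* if all its residuals vanish.

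By (2), $\rho_t$ is sublinear and weakly lower semicontinuous. Fix numbers $M_t\ge\max_\xi\operatorname{dist}(\Psi_t(\xi),\mathcal K_t)$, so that $\rho_t(\mu)\le M_t\|\mu\|$.

**Assumption 2 (Conditional Slater type condition).** There are $\alpha_0,\dots,\alpha_{T-1}>0$ with the following property. For each $t$, each history $h$ of length $t$ and each $u\in\alpha_t\mathcal B$, some $R\in\mathscr P(\Xi)$ satisfies

$$R(\xi^t=h)=1,\qquad \mathbb E_R\Psi_t+u\in\mathcal K_t,\qquad\rho_s(R)=0\ \text{ for all }s>t.\tag{3}$$

For $T=1$ this is the Slater type condition [9, (14)], which permits equalities. Put

$$H_t:=\frac1{\alpha_t}\prod_{s<t}\Big(1+\frac{M_s}{\alpha_s}\Big),\qquad m(\mu):=\sum_{t=0}^{T-1}H_t\,\rho_t(\mu).$$

**Theorem 3 (Multistage Hoffman's lemma).** *Suppose that Assumption 2 holds. For every finite measure $\mu\ge0$ there is a measure $\nu\ge0$ such that $\mu+\nu$ is feasible and $\|\nu\|\le m(\mu)$.*

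*Consequently, for every $Q\in\mathscr P(\Xi)$ there is $P\in\mathcal C$ with $P\ge Q/(1+m(Q))$, and*

$$\tfrac12\|P-Q\|\le\frac{m(Q)}{1+m(Q)},\qquad\mathsf{dl}_r(P,Q)^r\le TD^r\,m(Q).\tag{4}$$

*Proof.* The triples $(h,u,R)$ satisfying (3) form a compact set with nonempty sections. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection $R_t(h,u)$.

We repair the constraints backwards, starting from $\mu_T=\mu$. Suppose that $\mu_{t+1}\ge\mu$ and $\rho_s(\mu_{t+1})=0$ for $s>t$. Let $z(h)=\mathbb E_{\mu_{t+1}}[\Psi_t\mid\xi^t=h]$, and let $e(h)$ be $z(h)$ minus its projection onto $\mathcal K_t$. Put $u(h)=\alpha_te(h)/\|e(h)\|$, or $u(h)=0$ if $e(h)=0$. Define

$$\nu_t:=\int\frac{\|e(\xi^t)\|}{\alpha_t}\,R_t\big(\xi^t,u(\xi^t)\big)\,\mu_{t+1}(d\xi),\qquad\mu_t:=\mu_{t+1}+\nu_t.$$

By (2), $\rho_s(\nu_t)=0$ for $s>t$. Moreover, at each history,

$$z+\frac{\|e\|}{\alpha_t}\mathbb E_{R_t}\Psi_t=(z-e)+\frac{\|e\|}{\alpha_t}\big(u+\mathbb E_{R_t}\Psi_t\big)\in\mathcal K_t.$$

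Hence $\rho_s(\mu_t)=0$ for all $s\ge t$.

We have $\|\nu_t\|=\rho_t(\mu_{t+1})/\alpha_t$. By sublinearity, the masses $m_t=\|\mu_t-\mu\|$ satisfy

$$m_t\le(1+M_t/\alpha_t)\,m_{t+1}+\rho_t(\mu)/\alpha_t,\qquad m_T=0.$$

Thus $m_0\le m(\mu)$, and we take $\nu=\mu_0-\mu$. For $\mu=Q$, normalize $\mu_0$ and apply Lemma 1. □

Each repair adapts Robinson's mixing argument [13], which was used for one stage in [9].

**Remark 4.** Assumption 2 holds if a single law $P_0$ satisfies $\mathbb E_{P_0}[\Psi_t\mid\xi^t]+\alpha_t\mathcal B\subset\mathcal K_t$ a.s. for all $t$, and $\xi^{T-1}$ has full support under $P_0$. Indeed, $P_0(\cdot\mid\xi^t=h)$ satisfies (3) for a dense set of histories, and compactness covers the others.

The support requirement cannot be dropped. On $\Xi_1=[-1,1]$, the constraint $\mathbb E[\xi_1^3\mid\xi_1]\le0$ has a Slater point. Yet a law with $\xi_1=\varepsilon>0$ has residual $\varepsilon^3$ and Kantorovich distance $\varepsilon$ from $\mathcal C$.

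**Example 5 (Conditional means and covariances).** On unit cubes, consider

$$\mathbb E[\xi_{t+1}\mid\xi^t]=a_t(\xi^t),\qquad\mathbb E[(\xi_{t+1}-a_t)(\xi_{t+1}-a_t)^\top\mid\xi^t]\preceq\Sigma_t(\xi^t).$$

Let $a_t$ and $\Sigma_t$ be Lipschitz, with $a_t$ in the open cube and $\Sigma_t\succ0$. Then Assumption 2 holds for small $\alpha_t$. Given $u=(u_1,u_2)$, take the deterministic continuation $\xi_{t+1}=a_t(h)-u_1$ and $\xi_{s+1}=a_s(\xi^s)$ for $s>t$.

### 3.2 Approximation under the Kantorovich metric

From now on, $\Psi_t$ is Lipschitz with modulus $L_t$, and

$$H:=\sum_{t=0}^{T-1}H_tL_t.$$

Let $S_t\subset\Xi_t$ be nonempty and closed, and let $q_t$ be a Borel nearest point map onto $S_t$. Put $q=(q_1,\dots,q_T)$ and $\beta=\max_\xi\mathsf d(\xi,q\xi)$. We have

$$\rho_t(q_\#\mu)\le\rho_t(\mu)+L_t\int\mathsf d(\xi,q\xi)\,d\mu,\qquad\rho_t(Q)\le\rho_t(P)+L_t\,\mathsf{dl}_1(P,Q).\tag{5}$$

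The first inequality follows from (2), because $(q\xi)^t$ is a function of $\xi^t$. The second holds because every bicausal coupling $\pi$ satisfies

$$\mathbb E_Q[\Psi_t\mid\tilde\xi^t]=\mathbb E_P[\Psi_t\mid\xi^t]+\mathbb E_\pi[\Psi_t(\tilde\xi)-\Psi_t(\xi)\mid\xi^t,\tilde\xi^t].\tag{6}$$

In particular, (4) and (5) show that $\mathsf{dl}_1(Q,\mathcal C)$ and $\sum_t\rho_t(Q)$ are equivalent up to constants.

**Theorem 6 (Discrete approximation of the multistage ambiguity set).** *Suppose that Assumption 2 holds, each $\Psi_t$ is $L_t$-Lipschitz, and $H\beta<1$. For every $P\in\mathcal C$ there is $P'\in\mathcal C_S$ with $P'\ge(1-H\beta)\,q_\#P$. Hence $\mathcal C_S\ne\emptyset$ and*

$$\mathbb H(\mathcal C_S,\mathcal C;\mathsf{dl}_K)\le(1+HD)\,\beta.\tag{7}$$

*Proof.* We alternate repair and rounding, in the manner of Graves' iteration [8]. Put $\mu_0=q_\#P$. Suppose that $\mu_k$ is carried by $S$ and that

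$$\rho_t(\mu_k)\le L_t\beta(H\beta)^k\quad\text{for all }t.$$

This holds for $k=0$ by (5). Theorem 3 gives $\nu_k\ge0$ of mass at most $(H\beta)^{k+1}$ such that $\mu_k+\nu_k$ is feasible. Set

$$\mu_{k+1}:=q_\#(\mu_k+\nu_k)=\mu_k+q_\#\nu_k.$$

Only $\nu_k$ is moved, so (5) gives the residual bound for $k+1$.

The measures $\mu_k$ increase to a measure on $S$ of mass at most $1/(1-H\beta)$. The limit is feasible by lower semicontinuity. Let $P'$ be its normalization. Since $\mathsf{dl}_K(P,q_\#P)\le\beta$ and $\mathcal C_S\subset\mathcal C$, Lemma 1 gives (7). Finally, $\mathcal C\neq\emptyset$ by Theorem 3. □

For $T=1$, the bound is $(1+L_0D/\alpha_0)\beta$ for all $\beta<\alpha_0/L_0$. For larger $T$ the constant may grow exponentially. This growth is unavoidable.

**Example 7 (Sharpness).** Let $\Xi_t=\{0,a\}$ with $a>0$, let $\mathcal K_t=\mathbb R_-$, and let $0\le e_t\le M_t$. For a path containing $a$, let $\tau$ be the number of entries before the first $a$. On such a path, put $\Psi_t=-\alpha_t$ if $\tau\le t$ and $\Psi_t=M_t$ otherwise. Put $\Psi_t(0)=e_t$. Moving to $a$ in the next step verifies Assumption 2.

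For $P\in\mathcal C$, write $p=P(\{0\})$ and $p_t=P(\tau=t)$. The constraint at the zero history of length $t$ reads

$$\alpha_tp_t\ge e_tp+M_t\sum_{s>t}p_s.$$

Backward induction gives $1-p\ge p\sum_tH_te_t=p\,m(\delta_0)$. So the first bound in (4) is best possible for $Q=\delta_0$.

Now take $e_t=L_t\beta$ with $\beta$ small, and $a\ge\max_t(M_t+\alpha_t)/L_t$. Keep $S=\{0,a\}^T$ and add the point $-\beta$ to $\Xi_T$. Define $\Psi_t$ as before on paths containing $a$, and set $\Psi_t=0$ at $\xi^*=(0,\dots,0,-\beta)$. Then $\Psi_t$ is $L_t$-Lipschitz, $\delta_{\xi^*}\in\mathcal C$, and

$$\mathsf{dl}_K(\delta_{\xi^*},\mathcal C_S)\ge\beta+\frac{aH\beta}{1+H\beta},\qquad D=Ta+\beta.$$

Thus the constant in (7) is optimal for $T=1$, and within a factor $T$ of optimal in general.

## 4 Discrete approximation under the nested distance

In this section $\Xi_t=[0,1]^{d_t}$ with $d_t\ge1$. We fix $r\in[1,\infty)$ and write

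$$d=d_T,\qquad\theta=\frac d{d+r},\qquad Y=\mathscr P([0,1]^d).$$

Let $W$ be the Wasserstein distance of order $r$ on $Y$.

A grid with $N$ first-stage points can carry only $N$ conditional laws of the future. We therefore first determine how well finitely many measures can approximate the last-stage conditional laws. We then carry the estimates back through the stages, using Theorems 3 and 6 to restore feasibility. The subdivision into cubes follows the proof of Zador's theorem [7]. Random codes and exponential moment bounds are classical in rate distortion theory [4].

For a finite measure $\mu$ on $[0,1]^d$ whose absolutely continuous part has density $g$, put

$$Z(\mu):=\Big(\int g^\theta\,dx\Big)^{1/\theta}.$$

This functional is monotone, positively homogeneous and concave. Let $\mu^{[k]}$ be the histogram of $\mu$ on the dyadic cubes of side $2^{-k}$. For $\mu\in Y$, Jensen's inequality and martingale convergence give $1\ge Z(\mu^{[k]})\downarrow Z(\mu)$.

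Write $P_h$ for the conditional law of $\xi_T$ given the preceding history $h$, and define

$$\Theta(P):=\mathbb E_PZ(P_h),\qquad\Theta:=\sup_{P\in\mathcal C}\Theta(P).$$

If $P\ge\lambda Q$, disintegration gives $\Theta(P)\ge\lambda\Theta(Q)$. Under Assumption 2, Theorem 3 applied to the uniform law therefore shows that $\prod_t(1+M_t/\alpha_t)^{-1}\le\Theta\le1$.

### 4.1 Approximating the last stage

The space $Y$ is compact. By the minimax theorem for continuous payoffs, we may define $\phi(s)$ for $s>0$ by

$$e^{-\phi(s)}=\max_{\Gamma\in\mathscr P(Y)}\min_{\mu\in Y}\int e^{-sW(\mu,\nu)^r}\Gamma(d\nu)=\min_{\Lambda\in\mathscr P(Y)}\max_{\nu\in Y}\int e^{-sW(\mu,\nu)^r}\Lambda(d\mu).\tag{8}$$

Put

$$\kappa:=\limsup_{s\to\infty}\frac{\phi(s)}{s^\theta},\qquad c(x):=\max_{u>0}\frac{xu^\theta-1}{u}=\frac dr\big((1-\theta)x\big)^{1/\theta},\qquad c:=c(\kappa).\tag{9}$$

**Lemma 8.** *For $0<\varepsilon\le1$, the space $Y$ has an $\varepsilon$-net with at most $\exp(C\varepsilon^{-d})$ elements. Moreover, $0<\kappa<\infty$.*

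*Proof.* Take a $1/d$-Hölder surjection $\psi:[0,1]\to[0,1]^d$, such as Hilbert's curve. Every $\mu\in Y$ is the law of $\psi(F(U))$, with $U$ uniform and $F:[0,1]\to[0,1]$ nondecreasing. For two such representations, $W(\mu,\mu')\le C\|F-F'\|_{L^r}^{1/d}$. These functions $F$ have $\delta$-nets in $L^r$ of size $\exp(C/\delta)$ [14, Theorem 2.7.5]. This proves the first claim. Taking $\Gamma$ uniform on a net with $\varepsilon=s^{-1/(d+r)}$ gives $\kappa<\infty$.

Next choose $n$ pairs of points, with all $2n$ points at mutual distances at least $c_0n^{-1/d}$. Let $X$ be uniform on an independent fair choice of one point from each pair. Outcomes differing in at least $n/4$ choices are at distance at least $c_0n^{-1/d}/4$. By Hoeffding's inequality, a ball of radius $c_0n^{-1/d}/9$ therefore contains $X$ with probability at most $e^{-n/8}$. For $s=n^{1/\theta}$, (8) gives $e^{-\phi(s)}\le e^{-n/8}+e^{-(c_0/9)^rn}$. Hence $\kappa>0$. □

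**Proposition 9.** *For each $\eta>0$ there is $k_0$ with the following property. For every $k\ge k_0$ and all sufficiently large $b$, some $F\subset Y$ with $|F|\le e^b$ satisfies*

$$W(\mu,F)^r\le\big(cZ(\mu^{[k]})+\eta\big)\,b^{-r/d}\qquad\text{for all }\mu\in Y.$$

*Proof.* Fix $\kappa'>\kappa$ and put $c'=c(\kappa')$. Let $\Gamma_j$ be optimal in (8) for $s=j$, and put $\Gamma=\sum_{j\ge1}\Gamma_j/(j(j+1))$. Define

$$E(\mu):=\{(u,v)\in\mathbb R_+^2:\ \Gamma(W(\mu,\cdot)^r\le v)\ge e^{-u}\}.$$

Given $s\ge0$, let $j=\lfloor s\rfloor+1$. Then

$$\frac{e^{-\phi(j)}}{j(j+1)}\le\sum_{1\le l\le jd^{r/2}+1}e^{1-l}\,\Gamma\big(W(\mu,\cdot)^r\le l/j\big).$$

The largest term gives a point of $E(\mu)$ with $u+sv\le\phi(j)+3\log j+C$. Thus, after enlarging $C$,

$$\inf_{E(\mu)}(u+sv)\le\kappa's^\theta+C\qquad\text{for all }s\ge0,\ \mu\in Y.\tag{10}$$

*Allocation among cubes.* Split $\mu$ over the $n=2^{kd}$ dyadic cubes. Let $m_i$ be their masses and $\mu_i\in Y$ the rescaled conditional laws, chosen arbitrarily if $m_i=0$. Put

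$$a_i=2^{-kr}m_i,\qquad E_i=\{(u,a_iv):(u,v)\in E(\mu_i)\},\qquad Z=Z(\mu^{[k]}).$$

Then $\sum_ia_i^\theta=Z^\theta$. By (9) and (10),

$$\inf_{E_1+\dots+E_n}(u+sv)\le\kappa'(sZ)^\theta+Cn\le b+Cn+s\,c'Zb^{-r/d}\qquad(s\ge0).$$

By separation from an open quadrant, the convex hull of $\sum_iE_i$ contains a point with $u<b+Cn+1$ and $v<(c'Z+\eta)b^{-r/d}$. A separating line parallel to the $u$-axis is excluded by letting $s\to\infty$.

The planar Shapley–Folkman lemma writes this point as a sum of points of $\operatorname{conv}E_i$, all but two of which lie in $E_i$. For an exceptional index, apply (10) with $\kappa's^\theta=\eta b$. This gives a replacement in $E_i$ with $u\le2\eta b$ and $v\le C_\eta2^{-kr}b^{-r/d}$. Choose $k_0$ so that $C_\eta2^{-k_0r}\le\eta$. For large $b$ we obtain $(u_i,v_i)\in E_i$ with

$$\sum_iu_i\le(1+5\eta)b,\qquad\sum_iv_i\le(c'Z+3\eta)b^{-r/d}.$$

*Random choice of $F$.* Draw $n$ independent measures from $\Gamma$ and rescale them to the cubes. Mix them with an independent, uniformly chosen probability vector with denominator $\lceil b^{r+1}\rceil$. The law of the resulting measure $\nu$ does not depend on $\mu$.

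There are polynomially many weight vectors, and one is within $O(b^{-r-1})$ of $(m_i)$. Hence, with probability at least $e^{-(1+6\eta)b}$,

$$W(\mu,\nu)^r\le(c'Z+4\eta)b^{-r/d}.$$

Sort the measures $\mu$ by the value of $\lceil Z/\eta\rceil$, and take a $b^{-2}$-net in each class. By Lemma 8, these nets have $\exp(O(b^{2d}))$ points in total. With positive probability, $\lfloor e^{(1+7\eta)b}\rfloor$ independent draws of $\nu$ serve every net point. They then form a set $F$ with $W(\mu,F)^r\le(c'Z+O(\eta))b^{-r/d}$ for all $\mu$. Rescaling $b$, and choosing $\eta$ and $\kappa'-\kappa$ small, proves the claim. □

### 4.2 Laws that are hard to approximate

The lower bound must tolerate small exchanges of mass between cubes. For $a>0$, $\mu\in Y$ and a finite measure $\sigma$ on $[0,1]^d$, put

$$V(\mu,\sigma):=\inf_{\nu\in Y}\{W(\mu,\nu)^r+a\|\nu-\sigma\|\}.$$

**Lemma 10.** *For every $a>0$ and $0<\kappa'<\kappa$, there are $s_0>0$ and a random element $G$ of $Y$ with finitely many values such that*

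$$\mathbb E\,e^{-s_0V(G,\sigma)}\le e^{-\kappa's_0^\theta}\qquad\text{for all }\sigma.$$

*Proof.* Fix $\eta>0$ with $\kappa-2\eta>\kappa'$. Take a large $s$ with $\phi(s)\ge(\kappa-\eta)s^\theta$. Rounding an optimal $\Lambda$ in (8) to a fine net gives $G$ with $\mathbb Ee^{-sW(G,\nu)^r}\le2e^{-\phi(s)}$ for all $\nu$.

On the event $V(G,\sigma)<\kappa s^{\theta-1}$, only those $\nu$ with

$$W(G,\nu)^r\le\kappa s^{\theta-1}\quad\text{and}\quad\|\nu-\sigma\|\le\tau:=\kappa s^{\theta-1}/a$$

matter in the infimum. Partition the unit cube into $l^d$ equal cubes. Sort all $\nu\in Y$ with $\|\nu-\sigma\|\le\tau$ by the masses that $(\nu-\sigma)/\tau$ gives these cubes, rounded to multiples of $l^{-d-r}$. The number of classes is at most some $J$ depending only on $l$ and $d$.

To couple two members of a class, leave their common part in place. The remaining mass is at most $\tau$, and all but $\tau l^{-r}$ of it can be moved within cubes. Thus their distance satisfies $W^r\le2d^{r/2}\tau l^{-r}$.

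Choose $l$ large, independently of $s$ and $\sigma$. On the event above, representatives $\nu^j$ of the classes then satisfy

$$\min_jW(G,\nu^j)^r\le V(G,\sigma)+\eta s^{\theta-1}.$$

Therefore $\mathbb Ee^{-sV(G,\sigma)}\le e^{-\kappa s^\theta}+2Je^{-(\kappa-2\eta)s^\theta}$. A sufficiently large such $s$ serves as $s_0$. □

For laws $P,R$ of the last $k$ stages, define the truncated cost

$$\mathsf c_{A,b}(P,R):=\inf_{\pi\text{ bicausal}}\mathbb E_\pi\min\{A,\ b^{r/d}\|\xi_T-\tilde\xi_T\|^r\}.$$

The truncation will allow the lower bound to survive the repair of Theorem 3.

**Definition 11.** A law $P$ of the last $k$ stages is *$\gamma$-rough* if there are $A<\infty$ and, for all large $b$, random laws $X_b$ with finitely many values such that

$$\max\mathsf{dl}_1(X_b,P)\to0\quad(b\to\infty),\qquad\sup_R\operatorname{Prob}\big(\mathsf c_{A,b}(X_b,R)<\gamma\big)\le\frac1{\exp^{(k)}(b)}.$$

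The maximum is over the values of $X_b$. The law $P$ is *simple* if its stages before $T$ take finitely many values and each $P_h$ is a dyadic step density plus finitely many atoms.

Every law is $0$-rough, and $A$ may always be increased.

**Proposition 12.** *A simple law $P$ is $\gamma$-rough for every $\gamma<c\,\Theta(P)$.*

*Proof.* **The case $k=1$.** Let $g$ be the step density. We may assume that $Z=Z(P)>0$. Fix $\eta\in(0,1)$ and $0<\kappa'<\kappa$. Let $G,s_0$ be given by Lemma 10 for a value of $a$ specified below.

For large $s$, pack each dyadic cube on which $g$ is a positive constant with a lattice of open cubes. Their side $\ell$ is determined by

$$s\,g\,(1-\eta)^r\ell^{d+r}=s_0.$$

Let $\ell_-$ and $\ell_+$ be the smallest and largest sides. Their ratio is independent of $s$, $s_0$ and $a$. Discard the cubes within distance $\ell_+$ of the origin or of an atom of $P$. Call the remaining cubes $B_1,\dots,B_n$. As $s\to\infty$,

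$$n\,s_0^\theta\sim\big((1-\eta)^rsZ\big)^\theta.$$

Let $m_i=P(B_i)$, and let $B_i'$ be the concentric closed cube shrunk by the factor $1-\eta$. Replace $P|_{B_i}$ by $m_i$ times an independent copy $G_i$ of $G$, rescaled to $B_i'$. Keep the atoms, and move the uncovered part of $g$ to the origin. The resulting random law $X$ tends to $P$ as $s\to\infty$, uniformly over its values.

Fix $R\in Y$. Let $p_i$ be the projection onto $B_i'$, followed by rescaling to the unit cube, and set $\sigma_i=(p_i)_\#(R|_{B_i})/m_i$. These measures do not depend on $X$. For a coupling $\pi$ of $X$ and $R$, put

$$K_\pi=\int\min\{\|x-y\|,\sqrt d\,\ell_+\}^r\,d\pi.$$

Let $\nu_i$ be the law of $p_i(y)$ given $x\in B_i'$. Projections are nonexpansive and $m_i((1-\eta)\ell_i)^r=s_0/s$, so

$$\frac{s_0}s\sum_iW(G_i,\nu_i)^r\le K_\pi.$$

Mass sent from $B_i'$ to the outside of $B_i$ travels at least $\eta\ell_-/2$. So does mass sent into $B_i$ from outside $B_i'$. Hence

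$$\sum_im_i\|\nu_i-\sigma_i\|\le2\pi\big(\|x-y\|\ge\eta\ell_-/2\big)\le2\Big(\frac2{\eta\ell_-}\Big)^rK_\pi.$$

Choose $a$ so that $2a(2\ell_+/(\eta\ell_-))^r\le\eta$. With $K=\inf_\pi K_\pi$, the two estimates give

$$s_0\sum_iV(G_i,\sigma_i)\le s(1+\eta)K.$$

Put $\kappa''=(1-\eta)^r\kappa'$. Independence and Lemma 10 yield, for large $s$,

$$\mathbb E\,e^{-s(1+\eta)K}\le e^{-\kappa''(sZ)^\theta}.$$

Let $u$ attain $c(\kappa'')$ in (9), and take $s=ub^{1/\theta}/Z$. Markov's inequality gives

$$\operatorname{Prob}\big((1+\eta)K<c(\kappa'')Zb^{-r/d}\big)\le e^{(\kappa''u^\theta-1)b-\kappa''u^\theta b}=e^{-b}.$$

The number $A=b^{r/d}(\sqrt d\,\ell_+)^r$ is independent of $b$, and $b^{r/d}K=\mathsf c_{A,b}(X,R)$. So $P$ is $\gamma$-rough for $\gamma=c(\kappa'')Z/(1+\eta)$, which is arbitrarily close to $cZ$.

**From $k$ to $k+1$.** Write $P=\sum_jp_j\,\delta_{x_j}\otimes P_j$. By induction, $P_j$ is $\gamma_j$-rough for numbers $\gamma_j\ge0$ such that $\bar\gamma=\sum_jp_j\gamma_j$ is arbitrarily close to $c\,\Theta(P)$. We may assume $\bar\gamma>0$ and use a common $A$.

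Let $n=\lfloor\exp^{(k)}(b)/b\rfloor$. For $i\le n$, take independent copies $X_{ji}$ of the random law belonging to $P_j$, and distinct points $x_{ji}$ within $1/b$ of $x_j$. Encoding information in small displacements of the state is a familiar device in adapted transport; see [2]. The random law

$$X=\frac1n\sum_{i,j}p_j\,\delta_{x_{ji}}\otimes X_{ji}$$

tends uniformly to $P$ in $\mathsf{dl}_1$.

Fix $R$, with first marginal $R^1$ and conditional laws $R_y$. Put $w_{ji}=R^1\{y:\mathsf c_{A,b}(X_{ji},R_y)<\gamma_j\}$. By Fubini's theorem, $\mathbb E[nw_{ji}]\le1/b$. At most mass $w_{ji}$ of the atom $x_{ji}$ can be matched at a cost below $\gamma_j$. The backward recursion therefore gives

$$\mathsf c_{A,b}(X,R)\ge\frac1n\sum_{i=1}^n\sum_j\gamma_j(p_j-nw_{ji})_+.$$

The inner sums are independent, lie in $[0,\bar\gamma]$, and have mean $\bar\gamma-O(1/b)$. By Hoeffding's inequality, uniformly in $R$ and for large $b$,

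$$\operatorname{Prob}\big(\mathsf c_{A,b}(X,R)<\bar\gamma-\eta\big)\le e^{-c_\eta n}\le\frac1{\exp^{(k+1)}((1-\eta)b)}.$$

Since $\mathsf c_{A,(1-\eta)b}\ge(1-\eta)^{r/d}\mathsf c_{A,b}$ and $\eta$ is arbitrary, the induction is complete. □

### 4.3 The asymptotic error

We call $\Psi_t$ *cone-concave in $\xi_T$* if

$$\Psi_t\Big(h,\sum_iw_iy_i\Big)-\sum_iw_i\Psi_t(h,y_i)\in\mathcal K_t$$

for all histories $h$ of length $T-1$ and all convex combinations. This holds in Example 5, and whenever $\Psi_t$ is affine in $\xi_T$.

**Theorem 13 (Discretization error in nested distance).** *Suppose:*

*(a) Assumption 2 holds and each $\Psi_t$ is Lipschitz;*

*(b) $T\ge2$ and $\Xi_t=[0,1]^{d_t}$;*

*(c) $S^N=\prod_tS_t^N$, where $S_t^N$ has at most $N$ points and covering radius at most $N^{-1/d_t+o(1)}$.*

*Put $\mathcal C_N=\mathcal C_{S^N}$ and $\varepsilon_N=(c\,\Theta)^{1/r}(\log^{(T-1)}N)^{-1/d}$. Then, as $N\to\infty$:*

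*(i) $\mathbb D(\mathcal C,\mathscr P(S^N);\mathsf{dl}_r)\sim\varepsilon_N$;*

*(ii) $(1-o(1))\,\varepsilon_N\le\mathbb H(\mathcal C_N,\mathcal C;\mathsf{dl}_r)\le(2+o(1))\,\varepsilon_N$;*

*(iii) if $r=2$ and every $\Psi_t$ is cone-concave in $\xi_T$, then $\mathbb H(\mathcal C_N,\mathcal C;\mathsf{dl}_2)\sim\varepsilon_N$.*

Condition (c) holds for regular grids, and almost surely for independent uniform samples.

*Proof.* **Step 1: reduction to simple laws.** For $P\in\mathcal C$, form $P^{[k]}$ by replacing each $P_h$ with $P_h^{[k]}$. Then $\mathsf{dl}_1(P,P^{[k]})\le\sqrt d\,2^{-k}$. Put $\lambda_k=H\sqrt d\,2^{-k}$ and take $k$ large. By (5) and Theorem 3, some $P'\in\mathcal C$ dominates $(1-\lambda_k)P^{[k]}$. Hence

$$\mathbb E_PZ(P_h^{[k]})\le\Theta/(1-\lambda_k)\qquad\text{for all }P\in\mathcal C.\tag{11}$$

Apply Theorem 6 to $P'$, with fine finite grids before stage $T$ and $S_T=\Xi_T$. We obtain a feasible law dominating $(1-H\beta)(1-\lambda_k)\,q_\#P^{[k]}$. Over each of its finitely many histories, replace the excess by a finitely supported measure with the same mass and the same integrals of all $\Psi_t$. Carathéodory's theorem allows this.

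The resulting law is simple and belongs to $\mathcal C$. By concavity, $\Theta(q_\#P^{[k]})\ge\Theta(P)$. Thus simple laws suffice in the supremum defining $\Theta$.

**Step 2: the lower bounds.** Let $P=\sum_jp_j\,\delta_{x_j}\otimes P_j\in\mathcal C$ be simple. Use Proposition 12 to choose $\gamma_j\ge0$ such that $P_j$ is $\gamma_j$-rough. By Step 1, $\bar\gamma=\sum_jp_j\gamma_j$ can be made arbitrarily close to $c\,\Theta$.

Put $b=(1+\eta)\log^{(T-1)}N$. Let the random law for $P_j$ take the values $X_{ji}$ with probabilities $v_{ji}$. Choose distinct points $x_{ji}$ within $1/b$ of $x_j$, and set

$$Q_b=\sum_{j,i}p_jv_{ji}\,\delta_{x_{ji}}\otimes X_{ji}.$$

Suppose that $R$ has at most $N$ first-stage values $y$. A union bound gives

$$\mathsf c_{A,b}(Q_b,R)\ge\sum_{j,i}p_jv_{ji}\min_y\mathsf c_{A,b}(X_{ji},R_y)\ge\bar\gamma\Big(1-\frac N{\exp^{(T-1)}(b)}\Big)=\bar\gamma-o(1).$$

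Since $\mathsf{dl}_1(Q_b,P)\to0$, the residuals of $Q_b$ tend to zero. Theorem 3 and Lemma 1 give $P_b\in\mathcal C$ and a bicausal coupling with $Q_b$ whose paths differ with probability $o(1)$. The truncated cost is bounded by $A$, so gluing yields

$$b^{r/d}\,\mathsf{dl}_r(P_b,R)^r\ge\mathsf c_{A,b}(P_b,R)\ge\bar\gamma-o(1),$$

uniformly in $R$. This proves all the lower bounds.

**Step 3: construction of a tree.** Now put $b=(1-\eta)\log^{(T-1)}N$ and $\delta=1/\lceil b^{r+1}\rceil$. Then $\delta=o(b^{-r/d})$, and the mesh of $S^N$ is $o(\delta)$.

Let $(h,\mu)\mapsto\nu(h,\mu)\in Y$ be a Borel rule with at most $e^{b+O(\log b)}$ values. For $P\in\mathcal C$, write $\nu_h=\nu(h,P_h)$. We claim that some $Q\in\mathscr P(S^N)$ satisfies

$$\mathsf{dl}_r(P,Q)^r\le\mathbb E_PW(P_h,\nu_h)^r+O(\delta),\tag{12}$$

$$\rho_t(Q)\le\mathbb E_P\operatorname{dist}\Big(\int\Psi_t(h,\cdot)\,d(\nu_h-P_h),\ \mathcal K_t\Big)+O(\delta),\tag{13}$$

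with constants independent of $P$.

Partition each $\Xi_t$, $t<T$, into cubes of side $\delta$, and label histories backwards.

- The label of $h=\xi^{T-1}$ consists of the cube containing $\xi_{T-1}$ and the measure $\nu_h$.
- For $1\le t<T-1$, the label of $\xi^t$ consists of the cube containing $\xi_t$ and the conditional law of the next label, rounded to accuracy $\delta$ in total variation.

The numbers $n_t$ of labels satisfy

$$n_{T-1}\le e^{b+O(\log b)},\qquad n_t\le\delta^{-d_t}(2+n_{t+1}/\delta)^{n_{t+1}}.$$

Thus $n_t\le\exp^{(T-1)}((1+\eta)b)\le N^{1-\eta^2}$ for large $N$. By (c), each cube contains $N^{1-o(1)}$ grid points. We can therefore give each label its own grid point in its cube.

To define $Q$, draw the first label with its law under $P$. Draw each later label from the law recorded in its predecessor, and output the assigned grid points. At stage $T$, draw from the recorded measure $\nu_h$ and round to the grid. Grid points determine labels, so these rules are the transition kernels of $Q$.

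Couple $P$ and $Q$ stage by stage, matching labels for as long as possible and using an optimal coupling at stage $T$. With probability at least $1-T\delta$, all labels agree. In that case the histories are within $O(\delta)$ of each other. This proves (12). For (13), use (6) and the sublinearity of $\operatorname{dist}(\cdot,\mathcal K_t)$, and apply Jensen's inequality after conditioning on both histories up to time $T-1$.

**Step 4: choice of the rule.** Let $F$ be given by Proposition 9. By (11),

$$\sup_{P\in\mathcal C}\mathbb E_PW(P_h,F)^r\le\Big(\frac{c\,\Theta}{1-\lambda_k}+\eta\Big)b^{-r/d}.\tag{14}$$

Let $\nu(h,\mu)$ be a nearest point of $F$. Then (12) and (14) prove (i), since $k$ may be large and $\eta$ small.

For (ii) and (iii), sort the pairs $(h,\mu)$ into classes according to:

- the $\delta$-cubes containing the coordinates of $h$;
- a nearest point $\nu_0\in F$ to $\mu$;
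- the number $W(\mu,\nu_0)$ and the vectors $\int\Psi_t(h,\cdot)\,d\mu$, rounded to multiples of $\delta$.

There are at most $e^{b+O(\log b)}$ classes. We use one measure $\nu$ for each class.

For (ii), let $\nu$ be any measure occurring in the class. Then $W(\mu,\nu)\le2W(\mu,F)+\delta$, and the integral in (13) is $O(\delta)$.

For (iii), choose a finite $\delta$-net $\mu_1,\mu_2,\dots$ among the measures occurring in the class. On one probability space, take $U_0\sim\nu_0$ and $U_i\sim\mu_i$ with $\|U_i-U_0\|_{L^2}=W(\mu_i,\nu_0)$. Let $U=\sum_{i\ge1}w_iU_i$ be the projection in $L^2$ of $U_0$ onto the convex hull of $U_1,U_2,\dots$. Let $\nu$ be the law of $U$. Since $\|U_i-U\|_{L^2}\le\|U_i-U_0\|_{L^2}$, every member of the class satisfies

$$W(\mu,\nu)\le W(\mu,F)+2\delta.$$

By cone-concavity, $\mathbb E\Psi_t(h,U)-\sum_iw_i\mathbb E\Psi_t(h,U_i)\in\mathcal K_t$. Each $\mathbb E\Psi_t(h,U_i)$ equals $\int\Psi_t(h,\cdot)\,d\mu+O(\delta)$. So the distance in (13) is again $O(\delta)$.

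In both cases $Q$ has residuals $O(\delta)$. Apply Theorem 3 and then Theorem 6, noting that $q_\#Q=Q$. We obtain $P'\in\mathcal C_N$ with $P'\ge(1-O(\delta))Q$. By Lemma 1,

$$\mathsf{dl}_r(Q,P')=O(\delta^{1/r})=o(b^{-1/d}).$$

The upper bounds in (ii) and (iii) now follow from (12), (14) and the triangle inequality. □

## 5 The multistage distributionally robust problem

Let $\mathbb X$ be a class of Borel nonanticipative policies and let $f$ be a Borel cost function. Consider

$$\vartheta:=\inf_{\mathbf x\in\mathbb X}\sup_{P\in\mathcal C}\mathbb E_Pf(\mathbf x(\xi),\xi).$$

Let $\vartheta_S$ be the value with $\mathcal C_S$ in place of $\mathcal C$. In the setting of Theorem 13, a bound through the nested distance between these sets, as in [9, Theorem 19], cannot decay faster than $\varepsilon_N$. The domination in Theorem 6 gives a linear bound instead.

**Theorem 14.** *Assume the conditions of Theorem 6 and that $\vartheta$ is finite. Assume further:*

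*(a) $f(x,\cdot)$ is $L_f$-Lipschitz for every $x$;*

*(b) for every $\mathbf x\in\mathbb X$, the function $\xi\mapsto f(\mathbf x(\xi),\xi)$ has oscillation at most $\omega$;*

*(c) $\mathbf x\circ q\in\mathbb X$ whenever $\mathbf x\in\mathbb X$.*

*Then*

$$0\le\vartheta-\vartheta_S\le(L_f+\omega H)\,\beta.$$

*If $\mathbf x$ is $\varepsilon$-optimal for the discretized problem, then $\mathbf x\circ q$ is $(\varepsilon+(L_f+\omega H)\beta)$-optimal for the original problem.*

*Proof.* Since $\mathcal C_S\subset\mathcal C$, we have $\vartheta_S\le\vartheta$. For $P\in\mathcal C$, take $P'$ from Theorem 6. Then

$$\mathbb E_Pf(\mathbf x(q\xi),\xi)\le\mathbb E_{q_\#P}f(\mathbf x(\xi),\xi)+L_f\beta\le\mathbb E_{P'}f(\mathbf x(\xi),\xi)+(L_f+\omega H)\beta.$$

Taking the supremum over $P$ and using (c) proves both claims. □

Condition (c) holds when $\mathbb X$ consists of all nonanticipative policies with values in a fixed set. That set need not be convex, so integer decisions are covered.

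## 6 Summary and future work

Under a conditional Slater type condition, Hoffman's lemma extends to conditional moment systems on compact product spaces. For Lipschitz moment maps, so does the linear discretization bound of [9]. On cubes with nearly uniform grids, the error in nested distance is much larger, and the moment conditions enter its asymptotic estimate through the single number $\Theta$.

Three questions remain open. We have not evaluated the constant $c$ defined by (8) and (9). We do not know whether the factor two in Theorem 13(ii) can be removed outside case (iii). Finally, Theorem 14 does not cover general decision constraints that depend on $\xi$.
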